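# Age Optimal Sampling Beyond Stop-and-Wait under Unknown Channel Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends status updates over a lossy path with random delays and receives delayed acknowledgments. Existing regret bounds for this system assume stop-and-wait operation, whose Age of Information (AoI) can exceed the optimum by an arbitrarily large factor. This paper removes that restriction. For any FIFO multi-hop path with unknown bounded delay distributions and an unknown loss probability, we give an online algorithm that meets a sampling frequency constraint and has regret $O(\sqrt T)$ against the best of all causal policies. No density, parametric form, or limit on the number of packets in flight is assumed. The main tool is an emulator, based on sequential ranks, that runs a policy designed for an estimated channel on the true channel. Its loss is linear in the Kolmogorov distance between the two channels. We prove a matching $\Omega(\sqrt T)$ bound for a single hop, so the logarithmic regret known for stop-and-wait does not extend to the unrestricted problem. Finally, we show that linear regret can be unavoidable if the feedback does not report the individual delays.

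## I. Introduction

Remote monitoring and control depend on fresh status information. Freshness is commonly measured by the Age of Information, the time since the newest delivered sample was taken [1].

When the channel statistics are known and feedback is instantaneous, an optimal sensor waits for each acknowledgment and then applies a threshold rule [2]. Pan *et al.* [3] solved the problem with losses and two-way delay under the *stop-and-wait* restriction, which allows one unacknowledged packet. They noted that sending earlier may be better. The gap is in fact unbounded. With a constant forward delay $1$ and a constant return delay $D$, sending once per time unit gives an average AoI of $3/2$, whereas stop-and-wait gives at least $(D+3)/2$.

Early sampling has therefore been studied under known statistics. Wang [4] derived bounds and near-optimal schedulers, Moltafet *et al.* [5] treated two active requests, and Liyanaarachchi and Ulukus [6] analyzed early sampling policies. Banerjee and Ulukus [7] gave a 4-approximation for a slotted erasure channel with delayed feedback.

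When the statistics are unknown, the stop-and-wait threshold can be learned by stochastic approximation [8], [9]. The closest work, and the starting point of this paper, is that of He *et al.* [10]. For unreliable channels with two-way delay, they give logarithmic regret against the best stop-and-wait policy when there is no frequency constraint. Inoue *et al.* [11] prove convergence for learning one scalar parameter, such as a Poisson sending rate. The Age Control Protocol [12] pipelines updates over unknown networks, but does so heuristically.

To our knowledge, no earlier algorithm has a regret guarantee against the unrestricted optimum. That optimum solves a partially observed control problem with a continuous state, and no finite parametrization of it is known. The contributions of this paper are as follows.

- We reduce learning to planning. Any policy that meets a mild regularity condition can be transferred from a model to an unknown channel, with a loss linear in the Kolmogorov distance (Theorem 1).
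- We obtain $O(\sqrt T)$ regret against all causal policies, for multi-hop paths with losses and a frequency constraint (Theorem 2).
- We prove that this rate is minimax optimal, already for one lossless hop (Theorem 3).
- We show that round-trip times alone, which suffice under stop-and-wait, do not suffice in general (Theorem 4).

The emulator draws on earlier ideas. The independence of sequential ranks is classical [13], and we use its smoothed version from conformal prediction [14]. Rolling back a virtual clock comes from optimistic simulation [15]. Monotonicity and robustness in Kolmogorov distance have been used to learn auctions [16], [17].

Section II states the problem and Section III builds the algorithm. Section IV presents the theorems and Section V proves them. Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

### A. System Model

Packet $k$ is sampled and sent at time $S_k$, and passes through $H\ge2$ stages. Stages $1,\dots,H-1$ form the forward path, and stage $H$ returns the feedback. Let $Y_k^i$ be the delay of packet $k$ at stage $i$. With $\tau_k^0=S_k$ and $\tau_0^i=0$, the packet leaves stage $i$ at

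$$
\tau_k^i=\begin{cases}\max\{\tau_{k-1}^i,\tau_k^{i-1}\}+Y_k^i,&\text{if stage $i$ is a queue},\\ \max\{\tau_{k-1}^i,\ \tau_k^{i-1}+Y_k^i\},&\text{if stage $i$ is an in-order delay line.}\end{cases}\tag{1}
$$

Stage $1$ is a queue and stage $H$ is a delay line. The other stages are of either type, and the types are known.

The reception time is $R_k=\tau_k^{H-1}$ and the feedback time is $F_k=\tau_k^H$. We write $Z_k=1$ if decoding fails, which produces a NACK, and $Z_k=0$ otherwise. The *mark* of packet $k$ is

$$X_k=(X_k^0,\dots,X_k^H)=(Z_k,Y_k^1,\dots,Y_k^H).$$

The feedback reveals $X_k$, for instance through time stamps. For $H=2$ and stop-and-wait operation, this is the system of [3], [10].

**Assumption 1.** The marks are i.i.d. with independent coordinates. All delays lie in $[1,D]$, and $\Pr(Z_k=1)\le\bar\alpha<1$. The integer $D$ and the bound $\bar\alpha$ are known.

The smallest possible delay serves as the time unit. The theorems of [10] also bound the delays from above and below. A *channel* $P=(P_0,\dots,P_H)$ is the list of distribution functions of the coordinates.

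Write (1) in vector form as $\tau_k=\Phi(\tau_{k-1},S_k,Y_k)$, and let $\vee$ denote the coordinatewise maximum. Induction over the stages shows that $\Phi$ is continuous and nondecreasing, and that

$$
\begin{gathered}
\Phi(\tau+c,s+c,y)=\Phi(\tau,s,y)+c,\qquad \Phi(\tau\vee s,s,y)=\Phi(\tau,s,y),\\
\Phi(\tau,s,y')\le\Phi(\tau,s,y)+\textstyle\sum_i(y'^i-y^i)^+,\qquad \tau_k^i\le(\tau_{k-1}^i\vee S_k)+iD .
\end{gathered}\tag{2}
$$

Induction on $k$ also gives $R_k\ge k$ and $F_k\le R_k+D$.

### B. Age of Information

Unless stated otherwise, the initial age is zero. With $S_0=R_0=F_0=Z_0=0$, the AoI is

$$A(t)=t-\max\{S_k:\ R_k\le t,\ Z_k=0\}.$$

### C. Problem Formulation

No information arrives between feedback instants, so every causal policy can be described as follows. At time $F_j$, using a private random seed and $X_1,\dots,X_j$, it chooses *timetable $j$*, a list of sending times no earlier than $F_j$. The entries strictly before $F_{j+1}$ are executed, and the rest are cancelled. In particular, $S_k$ is determined by the seed and $X_1,\dots,X_{k-1}$.

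Let $N(T)$ be the number of packets sent in $[0,T]$.

**Problem 1.**
$$
\mathrm{AoI}_{\rm opt}(P)=\inf_{\text{causal policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\!\int_0^T\!A(t)\,dt\quad\text{s.t.}\quad\limsup_{T\to\infty}\frac{\mathbb EN(T)}T\le f_{\max}.
$$

The regret of a policy is $\mathrm{Reg}_P(T)=\mathbb E\int_0^TA(t)\,dt-T\,\mathrm{AoI}_{\rm opt}(P)$.

Replacing $S_k$ by $S_k'=\max\{S_k,S_{k-1}'+1\}$ for $k\ge2$ leaves every $\tau_k^i$ with $i\ge1$ unchanged, and it increases neither $A$ nor $N$. We may therefore take sending times and timetables to be *unit spaced*, meaning that consecutive entries differ by at least $1$. For the same reason, we may replace $f_{\max}$ by $f=\min\{f_{\max},1\}$.

Throughout, $C$ denotes a constant that depends only on $H,D,\bar\alpha,f$ and may change from line to line.

## III. Problem Resolution

### A. A Finite Planning Perspective

We first reduce Problem 1 for a known channel $Q$ to a finite problem. Define

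$$
\ell_0=\lceil\max\{HD,2/f\}\rceil,\quad \Lambda=\Big\lceil\frac{4\ell_0}{1-\bar\alpha}\Big\rceil,\quad L=HD+2\Lambda,\quad \kappa=\frac L{1-\bar\alpha}.
$$

A unit-spaced policy is *regular* if $S_{k+1}\le F_k+2\Lambda$ for all $k\ge0$. By (2), a regular policy satisfies

$$R_k-R_{k-1}\le L.\tag{3}$$

The network is *empty* when every packet sent has been acknowledged. An *$m$-plan* is a unit-spaced causal procedure with the following properties.

- It starts from an empty network, and its seed fixes a number $M\in\{1,\dots,m\}$ of packets to send.
- It ends at some time $\ell\ge F_M$.
- It never leaves the network empty for more than $\Lambda$ consecutive time units.

By (2), $1\le\ell\le LM$. The cost of a plan is $c=\int_0^\ell A(t)\,dt+\kappa A(\ell)$, computed with $A(0)=0$.

**Problem 2.**
$$V_m(Q)=\inf_{m\text{-plans}}\ \frac{\mathbb E_Qc}{\mathbb E_Q\ell}\quad\text{s.t.}\quad \mathbb E_QM\le f\,\mathbb E_Q\ell .$$

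**Lemma 1.** Repeating a feasible $m$-plan in independent cycles gives a regular policy. For all $t\ge 0$, it satisfies

$$\mathbb E_Q\int_0^tA\le\frac{\mathbb E_Qc}{\mathbb E_Q\ell}\,(t+Lm),\qquad \mathbb E_QN(t)\le f\,(t+Lm).$$

In particular, $\mathrm{AoI}_{\rm opt}(Q)\le V_m(Q)$.

**Lemma 2.** Suppose that under $Q$ some causal policy has long-run AoI at most $a$ and long-run frequency at most $f+\eta$, where $\eta\ge0$. Then

$$V_m(Q)\le a+C\eta+C(1+a)/m .$$

Moreover, $\mathrm{AoI}_{\rm opt}(Q)\le\Lambda/2$, and so $V_m(Q)\le\mathrm{AoI}_{\rm opt}(Q)+C/m$.

**Lemma 3.** Suppose that all delays under $Q$ are multiples of $1/m$. Restricting the sending and ending times to multiples of $1/m$ increases $V_m(Q)$ by at most $C/m$.

There are finitely many deterministic plans on this grid. Choosing their best mixture is a finite linear-fractional program.

### B. Running a Model Policy on an Unknown Channel

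Let $\pi$ be a regular policy for a model $Q$. It may depend on fine details of $Q$, so we do not show it the true marks. Instead, we run it on a *virtual* channel whose law is exactly $Q$. Hats denote virtual quantities.

The emulator keeps a list of pending virtual sending times, initially timetable $0$, and an offset $O$, initially $0$. It sends the earliest pending entry $s$ at real time $s+O$.

Some packets will be declared *void*, and their feedback is ignored. The others are *valid*. Whenever the emulator is discussed, $X_k,S_k,R_k,F_k$ refer to the $k$-th valid packet. When its feedback arrives, the emulator takes three actions.

**1. Convert the mark.** Let $\tilde P_{k,i}$ be the empirical distribution function of $X_1^i,\dots,X_k^i$. Draw independent variables $\theta_k^i$ uniformly from $[0,1]$, and set

$$
U_k^i=(1-\theta_k^i)\,\tilde P_{k,i}(X_k^i-)+\theta_k^i\,\tilde P_{k,i}(X_k^i),\qquad \hat X_k^i=\min\{y:Q_i(y)\ge U_k^i\}.\tag{4}
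$$

Compute $\hat\tau_k=\Phi(\hat\tau_{k-1},\hat S_k,\hat Y_k)$. This gives $\hat R_k$ and $\hat F_k$.

**2. Update the list.** Cancel the entries of timetable $k-1$ that are at least $\hat F_k$. If a cancelled entry has already been sent, declare its packet void. Let $J_k$ be the number of packets so declared. Then give $\hat X_k$ to $\pi$ and append timetable $k$ to the list.

**3. Pause.** Increase $O$ by

$$\Delta_k=e_k+HD\,J_k,\qquad e_k=\sum_{i=1}^H(Y_k^i-\hat Y_k^i)^+ .$$

Write $O_k=\sum_{j\le k}\Delta_j$. By construction, the $k$-th valid packet is the one sent for the entry $\hat S_k$. Lemma 6 below shows that no entry is scheduled in the past and that $J_k\le HD$. We put $L'=L+HD+(HD)^2$, so that $L+\Delta_k\le L'$.

### C. An Online Algorithm

The algorithm runs in epochs $j=0,1,\dots$, with $m_j=2^j$.

- **Step 1: Estimate.** For $j\ge1$, take the marks of the first $n_j=\lceil4^{j-1}/L'\rceil$ packets ever sent, valid or void. Round their delays up to multiples of $1/m_j$. Let $Q^{(j)}$ consist of the resulting empirical distributions, with the loss probability capped at $\bar\alpha$. Under $Q^{(0)}$, all delays equal $D$ and there are no losses.
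- **Step 2: Plan.** Solve Problem 2 for $Q^{(j)}$ and $m_j$, on the grid of Lemma 3.
- **Step 3: Emulate.** Run the repeated plan through a fresh emulator. If a cycle ends at virtual time $v$ and its last packet is $k$, its real ending time is $v+O_k$. End the epoch at the first such time that is at least $4^j$ after the epoch began.

By Lemma 6, the network is empty when an epoch ends. A cycle of $M$ packets takes real time at most $L'M$. Hence epoch $j$ lasts between $4^j$ and $4^j+L'2^j$, and it contains at least $n_{j+1}$ packets.

## IV. Theoretical Analysis

For channels $P$ and $Q$, define the one-sided Kolmogorov distance

$$d(P,Q)=\sum_{i=0}^H\sup_y\big(Q_i(y)-P_i(y)\big)^+ .$$

**Theorem 1.** Let $P$ and $Q$ satisfy Assumption 1, and put $d=d(P,Q)$. Let $\pi$ be regular under $Q$, with $\mathbb E_Q\int_0^tA\le at+b$ and $\mathbb E_QN(t)\le ft+b$ for all $t\ge0$. Run the emulator on $P$, starting from an empty network with age $a_0$. Then, for all $T\ge1$,

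$$\mathbb E_P\int_0^TA\le aT+C(1+a)(Td+\sqrt T)+C(b+a_0),\tag{5a}$$
$$\mathbb E_PN(T)\le fT+b+C(Td+\sqrt T).\tag{5b}$$

**Corollary 1.** $\mathrm{AoI}_{\rm opt}(P)\le\mathrm{AoI}_{\rm opt}(Q)+C\,d(P,Q)$.

The main result follows from these two statements.

**Theorem 2.** For every channel $P$ satisfying Assumption 1 and every $T\ge1$, the online algorithm achieves

$$\mathrm{Reg}_P(T)\le C\sqrt T,\qquad \mathbb EN(T)\le fT+C\sqrt T .$$

In particular, it is feasible and optimal for Problem 1.

**Remark 1.** For general $H$, Step 2 is a finite computation, but we do not claim that it is efficient. Theorem 1 applies equally to the output of an approximate planner.

For $H=2$ and fixed $D,\bar\alpha,f$, planning can be done in polynomial time. Indeed, $F_{k-D-1}\le R_{k-1}$, so postponing packet $k$ until $F_{k-D-1}$ does no harm. Thus $D+1$ outstanding packets suffice, and the constructions in Lemmas 2 and 3 preserve this limit. At feedback instants, Problem 2 is then a finite-horizon Markov decision process with $m^{O(D)}$ states and actions, which linear programming solves.

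The next theorem shows that the rate in Theorem 2 cannot be improved.

**Theorem 3.** Let $H=2$, $D\ge7$ and $f_{\max}=\infty$. There is an absolute constant $c_0>0$ such that, for all large $T$, every causal policy has

$$\sup_P\mathrm{Reg}_P(T)\ge c_0\sqrt T .$$

This remains true when $P$ ranges only over lossless channels with absolutely continuous delays.

**Remark 2.** The minimax regret is therefore $\Theta(\sqrt T)$. Under stop-and-wait, the optimal threshold varies continuously with the channel. Without that restriction, the sensor must also decide whether to wait for an acknowledgment at all, and the better choice can switch abruptly.

Finally, the delay reports cannot be dropped in general.

**Theorem 4.** For $H=3$, $f_{\max}=\infty$ and a suitable $D$, there are two channels with the following property. Every policy that observes only feedback times and ACK/NACK bits has $\limsup_T\mathrm{Reg}(T)/T>0$ on at least one of them.

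## V. Proofs of Main Results

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [18]. The empirical distribution function $\tilde G$ of $n$ i.i.d. samples from any $G$ satisfies $\Pr(\|\tilde G-G\|_\infty>x)\le2e^{-2nx^2}$. Hence $\mathbb E\|\tilde G-G\|_\infty\le2/\sqrt n$.

### A. Proof of Theorem 1

The proof rests on three lemmas. The first bounds the ages seen just before receptions.

**Lemma 4.** For a unit-spaced policy, let $p_k=R_k-S_j$, where $j<k$ is the largest index with $Z_j=0$. Then

$$\mathbb E\sum_{k\ge1:\,R_k\le T}p_k\le C\Big(T+\mathbb E\int_0^TA\Big).$$

Let $\mathcal F_k$ be generated by the seed of $\pi$ and $(X_j,\theta_j)_{j\le k}$. Let $\mathcal G_k\subset\mathcal F_k$ be generated by the seed and $U_1,\dots,U_k$. With the convention $\tilde P_{0,i}=0$, define

$$\delta_k^i=\sup_y\big(Q_i(y)-P_i(y)\big)^++\|\tilde P_{k-1,i}-P_i\|_\infty+\frac1k,\qquad\delta_k=\sum_{i=0}^H\delta_k^i .$$

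**Lemma 5.** The marks $X_k$ of the valid packets are i.i.d. with law $P$, and the virtual marks $\hat X_k$ are i.i.d. with law $Q$. The variable $\delta_k$ is independent of $\mathcal G_{k-1}$, and $\mathbb E\delta_k\le d+C/\sqrt k$. For all $i$ and $y$,

$$\Pr\big(\hat X_k^i\le y<X_k^i\mid\mathcal F_{k-1}\big)\le\delta_k^i .\tag{6}$$

Let $\varphi_k(y)$ be the last coordinate of $\Phi(\hat\tau_{k-1},\hat S_k,y)$. Let $\bar J_k$ count the entries $s$ of timetable $k-1$ with $\varphi_k(\hat Y_k)\le s<\varphi_k(Y_k)$.

**Lemma 6.** The emulator never schedules an entry in the past. Moreover:

1. $R_k\le\hat R_k+O_k$ and $S_k\ge\hat S_k+\sum_{j:\hat F_j\le\hat S_k}\Delta_j$.
2. $J_k\le\bar J_k\le HD$.
3. Every packet sent before valid packet $k+1$ is acknowledged by time $\hat F_k+O_k$.

**Step 1: The corrections are small.** Put $\bar\Delta_k=e_k+HD\bar J_k\ge\Delta_k$ and $B_k=\mathbf 1\{\hat Z_k=0,\ Z_k=1\}$. We claim that

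$$\mathbb E[\bar\Delta_k+B_k\mid\mathcal F_{k-1}]\le C\delta_k .\tag{7}$$

For $B_k$, apply (6) with $i=y=0$. For $e_k$, integrate (6) over $y\in[1,D]$.

For $\bar J_k$, note that $\varphi_k$ and timetable $k-1$ are $\mathcal F_{k-1}$-measurable. At most $HD$ entries lie in $\varphi_k([1,D]^H)$. Fix one such entry $s$, and change $\hat Y_k$ into $Y_k$ one coordinate at a time.

If $s$ is counted by $\bar J_k$, then $\varphi_k$ crosses $s$ when some coordinate $i$ changes. In that case $\hat Y_k^i\le y<Y_k^i$, where $y$ is the largest value of that coordinate for which $\varphi_k\le s$. Given $\mathcal F_{k-1}$, this $y$ depends only on the other coordinates, so it is independent of $(Y_k^i,\hat Y_k^i)$. By (6), the entry $s$ is counted with conditional probability at most $\delta_k$. This proves (7).

**Step 2: A pathwise comparison.** Let $h(k)$ be the largest $j<k$ with $\hat Z_j=0$. Let $g(k)$ be the largest $j<k$ with $\hat Z_j=Z_j=0$. The index $0$ is allowed in both cases. Define

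$$\bar p_k=\hat R_{k-1}+L-\hat S_{h(k)} .$$

This variable is $\mathcal G_{k-1}$-measurable. By (3), $1\le\hat p_k\le\bar p_k\le\hat p_k+L$.

Put $t_k=\hat R_k+O_k$, so that $t_k-t_{k-1}\le L'$. Fix $t\in[t_{k-1},t_k)$, and write $v=t-O_{k-1}\in[\hat R_{k-1},\hat R_k+\Delta_k)$. By Lemma 6, packet $g(k)$ has been received by time $t$. The lower bound on $S_{g(k)}$ in the same lemma gives

$$A(t)\le \min\{v,\hat R_k\}-\hat S_{g(k)}+\sum_{j\le k}\Delta_j\mathbf 1\{\hat F_j>\hat S_{g(k)}\}+a_0\mathbf 1\{g(k)=0\}.$$

Every $j$ with $g(k)<j<k$ and $\hat Z_j=0$ has $B_j=1$. Telescoping over these indices gives $\hat S_{h(k)}-\hat S_{g(k)}\le\sum_{g(k)<j<k}B_j\bar p_j$. Therefore $A(t)\le\min\{v,\hat R_k\}-\hat S_{h(k)}+\Gamma_k$, where

$$\Gamma_k=\sum_{j\le k}\bar\Delta_j\mathbf 1\{\hat F_j>\hat S_{g(k)}\}+\sum_{g(k)<j<k}B_j\bar p_j+a_0\mathbf 1\{g(k)=0\}.$$

Integrating over $t$ yields

$$\int_{t_{k-1}}^{t_k}A\le\int_{\hat R_{k-1}}^{\hat R_k}\hat A+\bar\Delta_k\bar p_k+L'\Gamma_k .$$

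Let $n=\lfloor T\rfloor+1$. The first $k$ with $\hat R_k>T$ satisfies $k\le n$ and $\hat R_k\le T+L$. Summing up to that index gives

$$\int_0^TA\le\int_0^{T+L}\hat A+\sum_{k\le n}\big(\bar\Delta_k\bar p_k+L'\Gamma_k\big).\tag{8}$$

**Step 3: Each correction has a short effect.** Call an index $i$ *sure* if $Z_i=0$ and $\theta_i^0\le1-\bar\alpha$. By (4), a sure index has $U_i^0\le1-\bar\alpha\le Q_0(0)$, so $\hat Z_i=0$ as well. Each index is sure with probability at least $(1-\bar\alpha)^2$, independently of the past.

We have $\hat F_j\le\hat S_j+\bar p_j+D$. By unit spacing, $\hat S_i\ge\hat F_j$ for all $i\ge j+\lceil\bar p_j+D\rceil$. Thus $\bar\Delta_j$ no longer appears in $\Gamma_k$ once $k$ exceeds the first such $i$ that is sure. Given $\mathcal F_j$, it appears at most $C\bar p_j$ times in expectation.

Likewise, the terms $B_j\bar p_j$ and $a_0$ disappear after the next sure index, so each appears at most $C$ times in conditional expectation. By (7) and the independence in Lemma 5, the sum in (8) has expectation at most

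$$Ca_0+C\sum_{j\le n}\mathbb E[\delta_j\bar p_j]\le Ca_0+C\sum_{j\le n}\big(d+j^{-1/2}\big)\,\mathbb E\bar p_j .\tag{9}$$

The virtual run has exactly the law of $\pi$ under $Q$, and $\hat R_r\le Lr$. Lemma 4 therefore gives

$$\sum_{j\le r}\mathbb E\bar p_j\le C\big((1+a)r+b\big)\quad\text{for every }r.$$

Summation by parts bounds (9) by $C(1+a)(nd+\sqrt n)+C(b+a_0)$. Since $\mathbb E\int_0^{T+L}\hat A\le a(T+L)+b$, this proves (5a).

At most $\hat N(T)\le n$ valid packets are sent by time $T$. Each void packet is declared at the feedback of a valid packet sent before it. Hence $N(T)\le\hat N(T)+\sum_{j\le n}\bar J_j$, and (7) gives (5b). ∎

### B. Proof of Corollary 1

By Lemma 2, there is a feasible $m$-plan for $Q$ with ratio at most $\mathrm{AoI}_{\rm opt}(Q)+C/m$. Emulate its repetition on $P$. By Lemma 1 and Theorem 1, the resulting policy has long-run AoI at most $\mathrm{AoI}_{\rm opt}(Q)+C(d+1/m)$ and frequency at most $f+Cd$. Lemmas 1 and 2, now applied to $P$, give

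$$\mathrm{AoI}_{\rm opt}(P)\le V_m(P)\le\mathrm{AoI}_{\rm opt}(Q)+C(d+1/m).$$

Let $m\to\infty$. ∎

### C. Proof of Theorem 2

For $j\ge1$, let $\varepsilon_j$ be the sum over the coordinates of the uniform errors of the unrounded empirical distribution functions in Step 1. By DKW, $\mathbb E\varepsilon_j\le C2^{-j}$. Put $\varepsilon_0=H+1$. Rounding up lowers a distribution function, so $d(P,Q^{(j)})\le\varepsilon_j$.

Let $P^\lambda$ be the channel $P$ with all delays multiplied by $\lambda=1+2^{-j}$. Slowing a policy by the factor $\lambda$ shows that $\mathrm{AoI}_{\rm opt}(P^\lambda)\le\lambda\,\mathrm{AoI}_{\rm opt}(P)$. Rounding sends a delay $y\ge1$ to at most $\lambda y$, so $d(Q^{(j)},P^\lambda)\le\varepsilon_j$.

Apply Corollary 1 with $2D$ in place of $D$, followed by Lemmas 2 and 3. The ratio $\rho_j$ of the plan chosen in Step 2 then satisfies

$$\rho_j\le\mathrm{AoI}_{\rm opt}(P)+C(\varepsilon_j+2^{-j})\le C.$$

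Let $T_j$ be the starting time of epoch $j$. Condition on the history at $T_j$, and let $x\in[0,4^j]$ be determined by that history. By Lemma 1 and Theorem 1, the expected integral of $A$ over the first $x+L'2^j$ time units of the epoch is at most

$$x\,\mathrm{AoI}_{\rm opt}(P)+C\big(2^j+4^j\varepsilon_j+A(T_j)\big).\tag{10}$$

The bound still holds if the epoch ends sooner, because $A\ge0$.

To control $A(T_j)$, let $\mathcal I_j=\mathbb E\int_0^{T_j}A$. The age starts at zero and grows at rate one, so $A(t)^2\le2\int_0^tA$. Hence $\mathbb EA(T_j)\le\sqrt{2\mathcal I_j}$. Taking $x=4^j$ in (10) gives

$$\mathcal I_{j+1}\le \mathcal I_j+C4^j+C\sqrt{\mathcal I_j}\le2\mathcal I_j+C4^j .$$

It follows that $\mathcal I_j\le C4^j$ and $\mathbb EA(T_j)\le C2^j$.

Finally, take $x_j=\min\{4^j,(T-T_j)^+\}$. Then $\sum_jx_j\le T$, and the part of epoch $j$ inside $[0,T]$ has length at most $x_j+L'2^j$. Only epochs with $j\le1+\log_4T$ meet $[0,T]$. Summing (10) over these epochs gives

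$$\mathrm{Reg}_P(T)\le C\sum_{j\le1+\log_4T}2^j\le C\sqrt T .$$

The same summation with (5b) bounds $\mathbb EN(T)$. ∎

### D. Proof of Theorem 3

Consider a lossless channel with return delay $1$. The forward delay $Y_k$ equals $6$ with probability $p\in[1/6,1/5]$ and equals $4$ otherwise. In this proof, $C$ is absolute. Define

$$\mu=4+2p,\qquad\beta=2p+\frac{\mathbb EY_k^2}{2\mu}=2+3p+\frac{p(1-p)}{2+p},\qquad\rho=\mu+\beta,$$
$$G(p)=(1-p)\big(\tfrac92-\beta\big)-2p\mu .$$

On this interval, $\beta$ is increasing and at most $2.7$. Consequently $\rho<8$, $(1-p)(4-\beta)>p\mu$, and $G'\le-8$. Direct evaluation gives $G(1/6)>0.16$ and $G(1/5)<-0.29$. Hence $G$ has an interior root $p^\star$.

**Step 1: A bound for every policy.** Let $\sigma_k=\max\{S_k,R_{k-1}\}$ be the start of service of packet $k$. The sensor knows $\sigma_k$ by time $\sigma_k+1$. Postponing $S_{k+1}$ to $\max\{S_{k+1},\sigma_k+4\}$ is therefore causal, and it changes no reception time. We may thus assume that $W_k:=\sigma_k-S_k\in[0,2]$.

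With $I_k=\sigma_{k+1}-R_k$,

$$\int_{R_k}^{R_{k+1}}(A-\rho)=(W_k+Y_k-\rho)(I_k+Y_{k+1})+\tfrac12(I_k+Y_{k+1})^2 .\tag{11}$$

The right side increases with $I_k$, because $\rho<8$. Let $c_k$ be its value when $I_k$ is replaced by $\bar I_k=\min\{I_k,1\}$. Then $|c_k|\le C$.

Let $K=\#\{k:\sigma_k\le T\}\le n:=\lfloor T/4\rfloor+1$. The intervals $[R_k,R_{k+1}]$ with $1\le k\le K-2$ cover $[0,T]$, except for at most three linear pieces of $A$. Each of these pieces contributes at least $-\rho^2/2$. Hence

$$\int_0^T(A-\rho)\ge\sum_{k\le K}c_k-C .$$

Let $\mathbb E_k$ denote expectation given the seed and $Y_1,\dots,Y_{k-1}$. These determine $W_k$ and the event $\{k\le K\}$. Expanding (11) gives

$$\mathbb E_kc_k=\mu W_k+\mathbb E_k\big[\bar I_k(W_k+Y_k-\beta)+\tfrac12\bar I_k^2\big]-2p\mu .\tag{12}$$

Drop the nonnegative term $\bar I_kW_k$. Also replace $\mu W_k$ by $\mu W_{k+1}$, which changes the sum over $k\le K$ by at most $2\mu$. We obtain

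$$\mathbb E\int_0^T(A-\rho)\ge\mathbb E\sum_{k\le K}\psi_k-C,\qquad \psi_k=\mathbb E_k\big[\bar I_k(Y_k-\beta)+\tfrac12\bar I_k^2+\mu W_{k+1}\big]-2p\mu .$$

Call step $k$ *patient* if $S_{k+1}\ge\sigma_k+5$. Feedback $k$ cannot arrive before $\sigma_k+5$, so patience does not depend on $Y_k$. There are two cases.

- If the step is not patient, then $S_{k+1}=\sigma_k+4+\xi$, where $\xi\in[0,1)$ does not depend on $Y_k$. Hence $\psi_k\ge\xi\,[(1-p)(4-\beta)-p\mu]\ge0$.
- If the step is patient, then $\bar I_k=1$ whenever $Y_k=4$. Hence $\psi_k\ge G(p)$.

With $\Pi$ denoting the number of patient steps $k\le K$, we conclude that

$$\mathbb E\int_0^TA\ge\rho T+G(p)\,\mathbb E\Pi-C .\tag{13}$$

**Step 2: Two comparison policies.** The policy $S_{k+1}=\sigma_k+4$ has $I_k=0$ and $\mathbb EW_{k+1}=2p$. By (12), its average AoI is $\rho$.

The second policy sends at $\sigma_k+5$ if feedback $k$ arrives at that time, and at $\sigma_k+6$ otherwise. It has $W_k=0$ and $I_k=\mathbf 1\{Y_k=4\}$. By (12), its average AoI is $\rho+G(p)/(5+p)$.

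**Step 3: Two nearby channels.** Take $p_\pm=p^\star\pm\delta$ with $\delta=1/(40\sqrt n)$. Then $G(p_-)\ge8\delta$ and $G(p_+)\le-8\delta$. Comparing (13) with the two policies gives

$$\mathrm{Reg}_-(T)\ge8\delta\,\mathbb E_-\Pi-C,\qquad\mathrm{Reg}_+(T)\ge|G(p_+)|\,\big(T/6-\mathbb E_+\Pi\big)-C .$$

The variable $\Pi\in[0,n]$ is a function of the seed and $Y_1,\dots,Y_n$. The Kullback–Leibler divergence per delay is at most $(2\delta)^2/(5/36)\le29\delta^2$. For large $T$, Pinsker's inequality gives

$$|\mathbb E_+\Pi-\mathbb E_-\Pi|\le n\cdot4\delta\sqrt n=n/10\le T/30 .$$

So either $\mathbb E_-\Pi\ge T/12$ or $T/6-\mathbb E_+\Pi\ge T/20$. In both cases, one of the two regrets is at least $2\delta T/5-C=\Omega(\sqrt T)$.

**Step 4: Densities.** Smooth both channels by adding independent uniform noise on $[0,1/T]$ to every delay. A policy for the smoothed channels can be run on the original ones. The sensor draws the noise privately and holds each feedback until its smoothed arrival time. This does not increase the age.

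The smoothed delays are stochastically smaller than the original delays multiplied by $1+1/T$. By Corollary 1 with $d=0$, smoothing raises $\mathrm{AoI}_{\rm opt}$ by at most $C/T$. The lower bound therefore carries over, up to an additive constant. ∎

### E. Proof of Theorem 4

Let stage $2$ be a delay line. Suppose that $Y_k^1=1$ and that there are no losses. Put $r=30$. Let $\xi_k$ equal $3r^2$ with probability $r^{-2}$, and $0$ otherwise. The two channels are

$$P:\ (Y_k^2,Y_k^3)=(1,\,1+\xi_k),\qquad P':\ (Y_k^2,Y_k^3)=(1+\xi_k,\,1).$$

We may take the policy to be unit spaced. Both channels then give $F_k=\max_{j\le k}(S_j+3+\xi_j)$. Hence the sending process has the same law under both.

Under $P$, we have $R_k=S_k+2$, and sending with period one achieves AoI $5/2$. The sending times split $[0,T]$ into $N(T)+1$ gaps. Applying $x^2/2\ge x-1/2$ to each gap gives

$$\int_2^{T+2}A\ge3T-\tfrac12\big(N(T)+1\big).$$

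Suppose that $\limsup_T\mathrm{Reg}_P(T)/T\le0$. Then $\mathbb EN(T)=T-o(T)$.

Now consider $P'$, and divide time into half-open blocks of length $r^2$. At most $T+1-N(T)$ blocks in $[0,T]$ contain fewer than $r^2$ packets. The first $r^2$ packets from the start of a block include one with $\xi_k>0$ with probability at least $1/2$. If such a packet is sent within the block, then $A\ge r^2$ throughout the second block after it. The long-run AoI under $P'$ is therefore at least $r^2/2=450$.

For comparison, send with period $r$ under $P'$. The age at time $t$ is at most $r+2$, unless one of the at most $3r$ packets sent in $(t-2-3r^2,\,t-2]$ has $\xi_k>0$. This event has probability at most $3/r$, and it adds at most $3r^2$ to the age. Hence $\mathrm{AoI}_{\rm opt}(P')\le10r+2=302$, and the regret under $P'$ is linear. ∎

## VI. Conclusion

Without the stop-and-wait restriction, age optimal sampling under unknown channel statistics has minimax regret $\Theta(\sqrt T)$. The upper bound covers multi-hop paths, packet losses and a frequency constraint, and it needs no description of the optimal policy. The analysis assumes bounded delays and in-order feedback over a return path with no service queue. Removing these assumptions, and planning efficiently for several hops, remain open.

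## Appendix A: Proof of Lemma 1

Across a cycle boundary, the network is empty for at most $2\Lambda$ time units. Hence the repeated policy is regular.

Let $A^\circ$ be the age computed afresh from zero in each cycle. Then $A(t)$ equals $A^\circ(t)$ plus the terminal values of $A^\circ$ in those earlier cycles after whose end no packet has been successfully received.

By (3), the expected time from the end of a cycle to the next successful reception is at most $\kappa$, given the past. Each cycle therefore contributes at most $\mathbb Ec$ to the expected integral of $A$.

Let $\nu$ be the number of cycles begun by time $t$. Whether a cycle is counted depends only on earlier cycles. Wald's identity gives

$$\mathbb E\int_0^tA\le\mathbb E\nu\,\mathbb Ec,\qquad\mathbb EN(t)\le\mathbb E\nu\,\mathbb EM,\qquad\mathbb E\nu\,\mathbb E\ell\le t+Lm .$$

The lemma follows. ∎

## Appendix B: Proof of Lemma 2

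**A slow plan.** Sending with period $\ell_0$ has frequency at most $f/2$. Each packet is acknowledged before the next is sent, so at every time

$$\mathbb EA(t)\le\ell_0+\ell_0/(1-\bar\alpha)\le\Lambda/2 .$$

Thus $\mathrm{AoI}_{\rm opt}(Q)\le\Lambda/2$. Stopping after $m$ periods gives an $m$-plan with $M\le f\ell/2$ and $\mathbb Ec/\ell\le\Lambda/2+C/m$.

**Cutting the given policy.** Take the policy to be unit spaced. Since $a<\infty$, it sends infinitely many packets almost surely. Choose a residue modulo $m$ uniformly and independently of the run. Call the indices in that residue class *cut indices*.

Starting from $k_0'=0$, define cycles recursively. Let $k_i$ be the first packet sent at or after $F_{k'_{i-1}}$, and let $k_i'$ be the first cut index with $k_i'\ge k_i$. Cycle $i$ occupies the interval $[F_{k'_{i-1}},F_{k'_i}]$ and consists of the packets $k_i,\dots,k_i'$. Packets that belong to no cycle are discarded.

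The *history* of cycle $i$ consists of the residue, the seed, and the marks of the packets before $k_i$. Given this history, the subsequent marks are i.i.d. with law $Q$.

The cycle can be *replayed* on an empty network, with its history supplied as a private seed. By monotonicity, each feedback arrives no later than in the original run. The sensor computes the original feedback time, holds the feedback until then, and sends at the original times.

Let $A^\circ$ be the age in the replay, starting from zero. Before time $R_{k_i'}$, every packet received in the original run either belongs to the cycle or was sampled before the cycle began. Hence $A^\circ\le A$ up to that time. The rest of the cycle lasts at most $D$, and during it $A^\circ\le p_{k_i'}+D$.

**Removing long idle periods.** Whenever the replay network has been empty for $\Lambda$ time units, skip to the next sending time or to the end of the cycle. This is causal, because all marks so far are known. The result is an $m$-plan. We have $A^\circ\ge\Lambda$ throughout the skipped time, and skipping does not increase later ages.

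Let $\nu\le T+1$ be the number of cycles begun before time $T$. Let $\Xi\le T$ be the time skipped within $[0,T]$. The last cycle costs at most $Cm^2$, so

$$\sum_{i\le\nu}c_i\le\int_0^TA-\Lambda\Xi+(D+\kappa)\sum_{\substack{k\text{ a cut index}\\R_k\le T}}(p_k+D)+Cm^2 .$$

We also have $\sum_{i\le\nu}\ell_i\ge T-\Xi$ and $\sum_{i\le\nu}M_i\le N(T)+m$. Each index is a cut index with probability $1/m$, and $p_k\ge1$. For fixed $m$, Lemma 4 therefore gives

$$\mathbb E\sum_{i\le\nu}c_i\le aT+C(1+a)T/m-\Lambda\,\mathbb E\Xi+o(T).$$

**Forming one feasible plan.** Choose $i$ with probability $\Pr(\nu\ge i)/\mathbb E\nu$. Draw the history of cycle $i$ conditionally on $\{\nu\ge i\}$, an event that this history determines. Then replay the cycle with skipping. This is a single $m$-plan. Its expected cost, length and packet count are the expectations of the three sums above, divided by $\mathbb E\nu$.

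Mix this plan with the slow plan, using weights proportional to $\mathbb E\nu$ and $y/(m\ell_0)$, where

$$y=2\,\mathbb E\Xi+2T(\eta/f+1/m).$$

Up to a common normalizing factor, the expectations for the mixture satisfy

$$
\begin{aligned}
\text{length}&\ge T-\mathbb E\Xi+y\ge T,\\
\text{count}&\le(f+\eta)T+fy/2+o(T),\\
\text{cost}&\le aT+C(1+a)T/m-\Lambda\,\mathbb E\Xi+y(\Lambda/2+C/m)+o(T)\\
&\le\big(a+C\eta+C(1+a)/m\big)T+o(T).
\end{aligned}
$$

It follows that $f\cdot\text{length}-\text{count}\ge fT/m-o(T)$. The mixture is therefore feasible for large $T$. Dividing cost by length and letting $T\to\infty$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Round all sending times and the ending time of a feasible plan up to the grid. This rounding commutes with maxima and with the addition of grid values. By (1), every stage time is then rounded up in the same way.

The rounded plan is causal. Any feedback that originally arrived by time $s$ now arrives by the rounded value of $s$, and its original time can be recomputed from the marks. Unit spacing and the idle bound are preserved, because $1$ and $\Lambda$ are integers.

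The packet count is unchanged and the length does not decrease, so the plan remains feasible. The new age satisfies $A'(t+1/m)\le A(t)+1/m$, and the terminal age grows by at most $1/m$. Since $\ell\ge1$, the cost grows by at most $C\ell/m$. ∎

## Appendix D: Proof of Lemma 4

Write $p_k=(R_k-S_k)+(S_k-S_j)$, with $j$ as in the statement.

At time $t$, every packet that has been sent but not yet received was sampled in $[t-A(t),t]$. By unit spacing, there are at most $1+A(t)$ such packets. Hence

$$\sum_{k:R_k\le T}(R_k-S_k)\le T+\int_0^TA .$$

The gap $S_i-S_{i-1}$ appears in $S_k-S_j$ exactly when $k\ge i$ and the packets $i,\dots,k-1$ all fail. Given the seed and the marks before $i$, the expected number of such $k$ is at most $1/(1-\bar\alpha)$. Only gaps with $S_i\le T$ contribute, and these sum to at most $T$. The second terms therefore have total expectation at most $T/(1-\bar\alpha)$. ∎

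## Appendix E: Proof of Lemma 5

A packet sent for an entry $s$ of timetable $j$ is void exactly when $s\ge\hat F_{j+1}$. If exactly $j$ valid packets precede it, it is valid packet $j+1$. Otherwise, $\hat F_{j+1}$ is determined by earlier packets. In either case, its validity is determined by the seed and by the marks and variables $\theta$ of earlier packets. Selecting terms of an i.i.d. sequence in this predictable way yields an i.i.d. sequence with the same law, independent of the seed.

Fix a coordinate and omit its index. We show by induction that $(U_1,\dots,U_k)$ is uniform on $[0,1]^k$ and independent of $\tilde P_k$.

By exchangeability, $X_k$ has conditional law $\tilde P_k$ given $\tilde P_k$. By (4), $U_k$ is then uniform and independent of $\tilde P_k$. By the induction hypothesis, $(U_1,\dots,U_{k-1})$ is uniform and independent of $(\tilde P_{k-1},X_k,\theta_k)$. This triple determines $(U_k,\tilde P_k)$, which completes the induction.

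Different coordinates are independent. Hence the virtual marks are i.i.d. with law $Q$, and $\delta_k$ is independent of $\mathcal G_{k-1}$. The bound on $\mathbb E\delta_k$ follows from DKW.

For (6), put $V=(1-\theta_k)P(X_k-)+\theta_kP(X_k)$. This variable is uniform and independent of $\mathcal F_{k-1}$. It satisfies

$$|U_k-V|\le\|\tilde P_k-P\|_\infty\le\zeta:=\|\tilde P_{k-1}-P\|_\infty+1/k .$$

If $\hat X_k\le y<X_k$, then $U_k\le Q(y)$ and $V\ge P(y)$. Thus $P(y)\le V\le Q(y)+\zeta$, which has conditional probability at most $(Q(y)-P(y))^++\zeta$. ∎

## Appendix F: Proof of Lemma 6

Number all real packets, valid or void, by $q=1,2,\dots$. Let $\tau_{(q)}$ be the vector of stage times of packet $q$. Give valid packet $k$ the weight $e_k$, and give each void packet the weight $HD$. Let $\Omega_q$ be the total weight of the first $q$ packets. Two facts hold.

- When packet $q$ is sent, the offset is at most $\Omega_{q-1}$, because it consists of weights of packets already sent.
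- If $k$ is the last valid packet among the first $q$, then $\Omega_q\le O_k$, because a void packet is declared at the feedback of a valid packet sent before it.

With $k$ as in the second fact and $v_k=\min\{\hat F_k,\hat S_{k+1}\}$, we prove by induction on $q$ that

$$\tau_{(q)}\le\Omega_q+(\hat\tau_k\vee v_k).\tag{14}$$

For valid $q$, we prove the stronger bound

$$\tau_{(q)}\le\Omega_{q-1}+\Phi(\hat\tau_{k-1},\hat S_k,Y_k)\le\Omega_q+\hat\tau_k .\tag{15}$$

The case $q=0$ is trivial. Suppose that the bounds hold for all packets before $q$. Every valid feedback $j$ processed before $q$ is sent then has $F_j\le\hat F_j+O_j$. The entries of timetable $j$ are at least $\hat F_j$, so they are not in the past when they are appended. Since the offset only grows, packet $q$ is sent exactly on schedule.

*Case 1: packet $q$ is valid packet $k$.* It is sent by time $\hat S_k+\Omega_{q-1}$. By (14), its predecessor satisfies $\tau_{(q-1)}\le\Omega_{q-1}+(\hat\tau_{k-1}\vee\hat S_k)$. Monotonicity and the first three relations in (2) give (15).

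*Case 2: packet $q$ is declared void at feedback $j\le k$.* All entries earlier than $\hat F_j$ were sent before $q$. Hence $\hat S_{k+1}\ge\hat F_j$, and so $v_k\ge\hat F_j$. Packet $q$ was sent before $F_j$, and (15) for valid packet $j$ gives $F_j\le v_k+\Omega_{q-1}$. The last relation in (2), together with (14) for $q-1$, gives (14) for $q$.

We now read off the three claims.

For claim 1, (15) gives $R_k\le\hat R_k+O_k$. The entry $\hat S_k$ belongs to timetable $j$, where $j$ is the largest index with $\hat F_j\le\hat S_k$. It is therefore sent with offset at least $O_j$.

For claim 2, (15) gives $F_k\le O_{k-1}+\varphi_k(Y_k)$. An entry $s$ declared void at feedback $k$ was sent at time $s+O_{k-1}<F_k$, and it satisfies $s\ge\hat F_k=\varphi_k(\hat Y_k)$. It is therefore counted by $\bar J_k$. Unit spacing and (2) give $\bar J_k\le HD$.

Claim 3 follows from the last coordinate of (14), since $v_k\le\hat F_k$ and $\Omega_q\le O_k$. ∎
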